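# Overlapping Community Detection in a Mostly Unobserved Vector Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract**

A panel usually records a small part of the system that generates it. We ask how long it must be for overlapping communities to be recoverable. The system is a mixed membership stochastic block VAR($p$) with $N$ series, degree of order $d\asymp N^\alpha$, fixed block parameters, and independent Gaussian innovations with unknown random variances. Only a random sample of $n\asymp N^\beta$ series is observed, where $0<\alpha,\beta<1$ and $(1-\beta)/\alpha$ is not an integer. With $h=\lceil(1-\beta)/\alpha\rceil$, we show that the required sample length has exact order

$$T^*=\min\{d^{2h}\log N,\ N^2/n\}.$$

If $T/T^*\to0$, no estimator asymptotically improves on a constant guess. If $T/T^*\to\infty$, a polynomial-time two-step algorithm, tuned using the size and density of the system, consistently estimates the degree-weighted membership vectors. It does so even when no two observed series are linked.

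**Keywords:** Vector autoregression, Community detection, Mixed membership model, Omitted series, Sample complexity

**JEL Codes:** C32, C38, C55

## 1 Introduction

Random graphs give a convenient description of spillovers in large panels. In the stochastic block VAR of Guðmundsson and Brownlees (2021), the autoregressive coefficients are supported on a random graph with groups, and the groups are found by spectral clustering of the least squares estimate. Xu (2026) lets a series belong to several groups and calls the resulting model the MMSB-VAR($p$).

Both papers assume that the panel contains every series in the system. Applications rarely meet this assumption. Xu (2026), for instance, studies the counts of 50 words from a much larger vocabulary. If the system is sparse and most of it is omitted, a typical observed series has no observed neighbour, and all its dependence on the panel passes through omitted series. It is then unclear whether its groups can be learned at all.

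We answer this question for a Gaussian MMSB-VAR($p$) with fixed block parameters and unknown innovation variances. The system has $N$ series and degree of order $d\asymp N^\alpha$. We observe $n\asymp N^\beta$ randomly chosen series for $T$ periods. For all $\alpha,\beta\in(0,1)$ such that $(1-\beta)/\alpha$ is not an integer, the critical sample length is

$$T^*=\min\{d^{2h}\log N,\ N^2/n\},\qquad h=\lceil(1-\beta)/\alpha\rceil. \tag{1}$$

When $T/T^*\to\infty$, our algorithm estimates the memberships consistently, up to a fixed degree weighting that preserves the set of groups of each series (Theorem 1). At most one more logarithmic factor makes the estimate uniformly consistent over the panel. When $T/T^*\to0$, the membership vector of a series is asymptotically independent of the data, even if all other memberships and all edges not touching that series are revealed (Theorem 2).

The two terms in (1) come from two sources of information.

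- The integer $h$ is the graph distance from a typical observed series to the nearest other one. A path of that length produces a covariance of order $d^{-h}$, which can be detected with about $d^{2h}\log N$ observations.
- Long paths together produce a low-rank covariance with entries of order $1/N$, which can be detected with about $N^2/n$ observations.

Theorem 2 shows that no other feature of the data reduces the order of $T$. Since $h$ is an integer, the exponent of $T^*$ is discontinuous, and it is not monotone in the degree.

The paper connects three lines of work. The first is group detection from fully observed dynamics. The bound stated by Xu (2026) needs $T\gg N^3$ to vanish. Guðmundsson and Brownlees (2021) and Martin et al. (2026) prove consistency for samples longer than $N$, and the latter obtain exact recovery for $T\gtrsim N^2\log^2N$. Chevallier and Ost (2024) show that $T\approx N$ is nearly optimal in a dense binary model. See also Schaub, Segarra and Tsitsiklis (2020).

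The second concerns hidden nodes. The closest work is Wai et al. (2022), who give sufficient conditions for principal components of partially observed low-pass graph signals to reveal communities. Matta, Santos and Sayed (2020) survey recovery of the subgraph on the observed nodes of a VAR. Our conditions are both necessary and sufficient in order, and they cover cases in which that subgraph is empty.

The third supplies our tools. Paths were used for community detection by Massoulié (2014), lagged autocovariances for factor loadings by Lam, Yao and Bathia (2011), covariance thresholding by Bickel and Levina (2008), and vertex hunting by Jin, Ke and Luo (2024). Our proofs use the path rule of Wright (1934), extension counts in the style of Spencer (1990), and the second moment method for mixtures (Ingster and Suslina, 2003).

Sections 2 and 3 define the model, and Section 4 gives the algorithm. Section 5 states the results and Section 6 concludes. Appendix A contains the proofs, and Appendix B lists the standard facts they use.

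### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\max}$ for the largest absolute entry. The $k$th singular value is $s_k$ and the $k$th unit vector is $e_k$. Inequalities between matrices are entrywise. The positive constants $c,C$ depend only on the fixed model parameters and may change between occurrences. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

## 2 The Mixed Membership Model

We use a sparse version of the model of Airoldi et al. (2008), with the pairwise group indicators integrated out.

**Definition 1.** Let $\pi_1,\dots,\pi_N$ be i.i.d. from a law $F$ on the probability simplex in $\mathbb R^K$. Given these vectors, draw independently

$$A_{l,ij}\sim\text{Bernoulli}\big((d/N)\,\pi_i'B\pi_j\big),\qquad i\ne j,\quad l=1,\dots,p,$$

and set $A_{l,ii}=0$.

**Assumption 1.** $K\ge2$, $p$, $B$ and $F$ are fixed. The matrix $B$ is invertible, with entries in $(0,1]$. The support of $F$ contains $e_1,\dots,e_K$.

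Every Dirichlet law is allowed, as is every law with an atom at each pure membership. The matrix $B$ need not be symmetric or assortative.

## 3 Methodology

### 3.1 The Partially Observed MMSB-VAR(p)

**Definition 2.** Fix $0<\underline u<\overline u$ and $\phi_1,\dots,\phi_p>0$ with $\phi=\sum_l\phi_l<1$. Obtain $W_l$ from $A_l$ by giving the edges independent Uniform$(\underline u,\overline u)$ weights. Let $D_l$ be diagonal with $D_{l,ii}=\sum_j(W_{l,ij}+W_{l,ji})$, and put

$$\Phi_l=\phi_lD_l^{-1/2}W_lD_l^{-1/2},$$

with the convention $0^{-1/2}=0$. Let $\Sigma=\mathrm{diag}(\sigma_i^2)$. The $\sigma_i^2$ are i.i.d., independent of the memberships and the graph, with a fixed density supported on a compact subset of $(0,\infty)$. The system is the stationary solution of

$$Y_t=\Phi_1Y_{t-1}+\dots+\Phi_pY_{t-p}+\epsilon_t,\qquad \epsilon_t\ \text{i.i.d. }\mathcal N(0,\Sigma).$$

The panel is $X_t=(Y_{i,t})_{i\in O}$ for $t=1,\dots,T$, where $O=\{1,\dots,n\}$.

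Since $\|\Phi_l\|\le\phi_l$, the system is stable. The series are exchangeable, so observing the first $n$ is equivalent to observing a uniformly random subset of size $n$. We write $\Gamma_m$ for $\mathrm{Cov}(Y_{t+m},Y_t)$ given the coefficients and variances, and $\mu=n/N$ for the observed fraction.

**Assumption 2.** $d\asymp N^\alpha$ and $n\asymp N^\beta$, where $\alpha,\beta\in(0,1)$ and $(1-\beta)/\alpha$ is not an integer.

With $h$ as in (1), this gives

$$\mu d^{h-1}\le N^{-c},\qquad \mu d^h\ge N^c. \tag{2}$$

We call $2h\alpha<2-\beta$ the *path regime* and $2h\alpha\ge2-\beta$ the *diffuse regime*. For large $N$, $T^*$ equals $d^{2h}\log N$ in the first and $N^2/n$ in the second.

Let $\bar w=(\underline u+\overline u)/2$ and $\ell(\pi)=\bar w\,\pi'(B+B')\,\mathbb E\pi_1$. Series $i$ has weighted degree close to $d\ell_i$, where $\ell_i=\ell(\pi_i)$. Because the coefficients are normalized by degree, we estimate the degree-weighted memberships

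$$\theta_{ik}=\frac{\pi_{ik}\sqrt{\ell(e_k)}}{\sum_{k'}\pi_{ik'}\sqrt{\ell(e_{k'})}}.$$

The vector $\theta_i$ has the same support as $\pi_i$, and it equals $\pi_i$ when the groups have equal expected degrees. For estimates $\hat\theta_i$ in the simplex, define

$$\mathcal L=\min_R\frac1n\sum_{i\le n}\|\hat\theta_i-R\theta_i\|^2,\qquad \mathcal L_\infty=\min_R\max_{i\le n}\|\hat\theta_i-R\theta_i\|,$$

where $R$ ranges over permutation matrices.

### 3.2 Comparison with the Fully Observed Model

The algorithms of Guðmundsson and Brownlees (2021) and Xu (2026) start from the leading eigenvectors of the symmetrized least squares coefficient. With omitted series, these eigenvectors can miss the memberships even in an infinite sample.

**Proposition 1.** *Let Assumptions 1 and 2 hold with $p=1$ and $\alpha+\beta<1<\alpha+2\beta$. Let $\Phi^O=(\Gamma_1)_{OO}[(\Gamma_0)_{OO}]^{-1}$ be the population least squares coefficient of the panel. There is a set of $o_p(n)$ series that carries $1-o_p(1)$ of the squared norm of every unit eigenvector belonging to one of the $K$ largest eigenvalues of $\Phi^O+(\Phi^O)'$.*

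Such an eigenvector is asymptotically orthogonal to each membership column $(\pi_{ik})_{i\le n}$. The proposition concerns the eigenvectors before any row normalization. It motivates the use of longer lags.

## 4 Algorithm

The algorithm uses $K$, $p$ and the scale parameters $N,d,\alpha,\beta$. It does not use $B$, $F$, the $\phi_l$, or the laws of the weights and variances. Put

$$\zeta=1/\log\min\{N,T/T^*\},\qquad r_0=\lceil6/\alpha\rceil.$$

The starting lag and threshold are $(m_0,\tau)=(ph,\ \zeta d^{-h})$ in the path regime and $(m_0,\tau)=(pr_0,\ 0)$ in the diffuse regime.

### 4.1 Step 1

**Algorithm 1 (long-lag embedding).**

1. Take three consecutive time blocks of length $T_1=\lfloor T/3\rfloor$ and discard the middle one.
2. On each remaining block, compute $\hat\Gamma_m=(T_1-m)^{-1}\sum_tX_{t+m}X_t'$.
3. On each block, form $[\hat\Gamma_{m_0},\dots,\hat\Gamma_{m_0+p-1}]$ and replace entries of absolute value below $\tau$ by zero. Call the results $\hat G^{(1)}$ and $\hat G^{(2)}$.
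4. Let $\hat V$ contain the $K$ leading right singular vectors of $\hat G^{(1)}$.

**Output:** the rows $\hat x_1,\dots,\hat x_n$ of $\sqrt n\,\hat G^{(2)}\hat V/\|\hat G^{(1)}\|$.

### 4.2 Step 2

**Algorithm 2 (trimmed vertex search).**

1. Retain $\hat x_i$ if at least $\zeta^Kn$ of the points lie within distance $\zeta$ of it.
2. Choose $K$ retained points maximizing $|\det(\hat x_{i_1},\dots,\hat x_{i_K})|$.
3. For every $i\le n$, solve $\hat x_i=\sum_k\hat c_{ik}\hat x_{i_k}$.

**Output:** $\hat\theta_i=(\hat c_i)_+/\|(\hat c_i)_+\|_1$, or the uniform vector if this is undefined.

For fixed $K$ and $p$, both steps run in time polynomial in $n$ and $T$.

## 5 Theoretical Analysis

Assumptions 1 and 2 hold throughout this section.

### 5.1 Population Analysis

Let $\xi_i=\pi_i/\sqrt{\ell_i}$ and $\Omega=N^{-1}\sum_{i\le N}\xi_i\xi_i'$. By Assumption 1, $\Omega$ has a positive definite limit. Let $V$ have rows $N^{-1/2}\xi_i'\Omega^{-1/2}$, so that $V'V=I$. Define the mean-field coefficients

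$$\bar\Phi_l=\phi_lVMV',\qquad M=\bar w\,\Omega^{1/2}B\Omega^{1/2}.$$

Also put

$$G=[(\Gamma_{m_0})_{OO},\dots,(\Gamma_{m_0+p-1})_{OO}],\qquad S=(\Phi_p^h\Sigma)_{OO},\qquad \bar S=(\bar\Phi_p^h\Sigma)_{OO}.$$

**Lemma 1.** *W.h.p. there is a matrix $\bar G=V_O\Lambda$ with $\|\bar G\|_{\max}\le C/N$ and $s_K(\bar G)\ge c\mu$ that has the following properties.*

1. *In the path regime, $\bar G=[\bar S,0,\dots,0]$, every nonzero entry of $S$ is at least $cd^{-h}$, and*
$$\|G-[S,0,\dots,0]\|_{\max}\le N^{-c}d^{-h},\qquad \|S-\bar S\|\le N^{-c}\mu.$$
2. *In the diffuse regime, $\|G-\bar G\|_{\max}\le N^{-1-c}$.*

### 5.2 Consistency of Step 1

**Lemma 2.** *Suppose $T/T^*\to\infty$, and let $\eta=(T^*/T)^{1/2}+N^{-c}$. W.h.p. there is a $K\times K$ matrix $L$, with singular values in $[c,C]$, such that*

$$\frac1n\sum_{i\le n}\|\hat x_i-L\xi_i\|^2\le C\eta^2.$$

*Moreover, $\max_i\|\hat x_i-L\xi_i\|$ is at most $C\eta$ in the path regime and at most $C\eta\sqrt{\log N}$ in the diffuse regime.*

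### 5.3 Consistency of Step 2

**Theorem 1.** *The two-step algorithm satisfies the following.*

1. *If $T/T^*\to\infty$, then $\mathcal L\to0$ in probability.*
2. *If $T/(\min\{d^{2h},N^2/n\}\log N)\to\infty$, then $\mathcal L_\infty\to0$ in probability.*

The two conditions coincide in the path regime. Suppose also that nonzero memberships are bounded away from zero, as in the simulation designs of Xu (2026). Under the second condition, thresholding $\hat\theta_i$ at a small constant then recovers, w.h.p., the exact set of groups of every observed series.

### 5.4 Optimality

Let $\mathcal F$ consist of $(\pi_j,\sigma_j)_{j\ne1}$ and all edges and weights not incident to series 1. Write $X=(X_1,\dots,X_T)$.

**Theorem 2.** *If $T/T^*\to0$, the total variation distance between the law of $(\pi_1,\mathcal F,X)$ and $F\otimes\mathrm{law}(\mathcal F,X)$ tends to zero. Consequently, every estimator satisfies*

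$$\mathcal L\ge\mathbb E\|\theta_1-\mathbb E\theta_1\|^2-o_p(1).$$

The right side is the loss of the constant guess $\mathbb E\theta_1$. The table shows the critical exponent $\min\{2h\alpha,2-\beta\}$ for $n\asymp\sqrt N$.

| $\alpha$ | 0.24 | 0.26 | 0.40 | 0.51 | 0.80 |
|---|---|---|---|---|---|
| $h$ | 3 | 2 | 2 | 1 | 1 |
| Exponent of $T^*$ | 1.44 | 1.04 | 1.50 | 1.02 | 1.50 |

If $\alpha+2\beta<1$, then w.h.p. no edge joins two observed series, and Theorem 1 still applies. The sample can also be much shorter than the panel is wide. For $(\alpha,\beta)=(0.11,0.8)$, a typical observed series has no observed neighbour, yet $T^*\asymp N^{0.44}\log N$.

## 6 Conclusion

For polynomial degrees and panel sizes, away from the lines where $(1-\beta)/\alpha$ is an integer, (1) gives the exact order of the sample length needed to detect overlapping groups in a randomly sampled Gaussian MMSB-VAR($p$).

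We do not treat those lines, subpolynomial degrees, or the constant in the threshold. The lower bound uses the fact that the innovation variances are unknown. With known variances, the marginal variance of a series can carry information about its degree, and we do not claim Theorem 2 in that case.

## Appendix A. Proof of Results

An *edge* is a triple $(l,i,j)$ with $A_{l,ij}=1$. It points from $j$ to $i$ and has lag $l$. Graph distance ignores directions and lags. The moving average representation gives

$$\Gamma_m=\sum\Phi_{l_1}\cdots\Phi_{l_a}\,\Sigma\,(\Phi_{l'_1}\cdots\Phi_{l'_b})', \tag{3}$$

summed over $a,b\ge0$ and lag sequences with $\sum l_s-\sum l'_s=m$. Thus $\Gamma_m(i,i')$ is a sum of nonnegative weights over *treks*, which are pairs of directed walks from a common source to $i$ and to $i'$.

Fix $\varepsilon=\beta/4$, and fix $\delta>0$ with $\rho=(1+\delta)^2\phi<1$. Define

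$$P=\sum_l\Phi_l,\qquad Q_{ij}=(1+\delta)\sum_l\frac{\phi_l(W_{l,ij}+W_{l,ji})}{d\sqrt{\ell_i\ell_j}},\qquad U=\sum_{r\ge0}Q^r.$$

Let $\mathcal Y$ consist of the vectors $(1)_j$ and $(\xi_{jk})_j$, $k\le K$, in $\mathbb R^N$, together with their images under $\Sigma$.

A *word* $\Pi$ of length $r$ is a product of $r$ factors from $\{\Phi_l,\Phi_l'\}$ and at most one factor $\Sigma$. We write $\bar\Pi$ for the word with each $\Phi_l$ replaced by $\bar\Phi_l$, and $\phi_\Pi$ for the product of the corresponding $\phi_l$.

Whenever we apply Facts B.1 and B.2, we condition on the system and regard the observed set as uniformly random. Exchangeability permits this.

**Lemma A.1.** *W.h.p. the following hold.*

(a) *$D_{l,ii}=d\ell_i(1+O(N^{-\alpha/3}))$ uniformly, $\|\Phi_l-\bar\Phi_l\|\le CN^{-\alpha/3}$ and $P+P'\le Q$. The nonzero entries of $\Phi_l$ and $Q$ are of order $1/d$.*

(b) *The row sums of $Q^r$ are at most $C\rho^r$. For $r\ge r_0$, $\|Q^r\|_{\max}\le C\rho^r/N$.*

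(c) *A word of length $r$ has row and column sums at most $C(1+\delta)^r\phi_\Pi$. For $y\in\mathcal Y$,*
$$\|(\Pi-\bar\Pi)y\|_\infty\le Cr(1+\delta)^r\phi_\Pi N^{-\alpha/3}.$$

*Proof.* (a) The scalar Bernstein inequality gives the degree estimate. The matrix Bernstein inequality gives $\|W_l-\mathbb E(W_l\mid\pi)\|\le C\sqrt{d\log N}$. The other claims follow because $c\le\ell_i\le C$.

(b) For $x=(\sqrt{\ell_i})_i$, part (a) gives $Qx\le\rho x$, which bounds the row sums. Write $Q=\bar Q+E$ with $\bar Q=(1+\delta)\sum_l(\bar\Phi_l+\bar\Phi_l')$. Then $\|\bar Q\|_{\max}\le C/N$ and $\|E\|\le CN^{-\alpha/3}$, and both matrices have bounded absolute row and column sums.

In the expansion of $Q^{r_0}$, each term containing $\bar Q$ has entries $O(1/N)$. The remaining term satisfies $\|E^{r_0}\|\le CN^{-2}$. Multiplying by $Q^{r-r_0}$ proves (b).

(c) Both $\Phi_lx$ and $\Phi_l'x$ are at most $(1+\delta)\phi_lx$, which gives the first claim. Bernstein's inequality, conditional on $(\pi,\sigma)$, gives $\|(\Phi_l-\bar\Phi_l)y\|_\infty\le CN^{-\alpha/3}$ for $y\in\mathcal Y\cup\Sigma\mathcal Y$. The same holds for the transposes.

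Telescope $\Pi-\bar\Pi$ so that true factors stand to the left of each difference and barred factors to its right. The factors on the right map $y$ to a linear combination of vectors in $\mathcal Y\cup\Sigma\mathcal Y$, with coefficients controlled by $\|M\|\le1+\delta$. The factors on the left are controlled by their row sums. Adding the $r$ terms proves (c). ∎

In particular, (3) and the identity $U-I=QU$ give

$$\sum_{m\in\mathbb Z}\Gamma_m\le\Sigma+C(U-I),\qquad \|U-I\|_{\max}\le C/d,\qquad \sum_jU_{ij}\le C. \tag{4}$$

**Lemma A.2.** *W.h.p. the following hold for $1\le s\le h+1$.*

(a) *$\|P^r\|_{\max}\le C\rho^r(d^{-s}+N^{\varepsilon-1})$ for all $r\ge s$.*

(b) *$U_{ij}\le C(d^{-s}+N^{\varepsilon-1})$ whenever $\mathrm{dist}(i,j)\ge s$.*

(c) *$\sum_{m\ne0}\Gamma_m(1,1)\le N^{\varepsilon-1}$.*

*Proof.* Note that $h+1<r_0$. Fix $i,j$ and $1\le r\le r_0$. Let $\nu$ count either the directed walks or the self-avoiding undirected paths of length $r$ from $j$ to $i$. We claim that w.h.p., for all such choices,

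$$\nu\le C+N^\varepsilon d^r/N. \tag{5}$$

Consider a sequence of $q$ such walks. Call an edge or vertex *new* if no earlier walk used it, regarding $i$ and $j$ as old. A walk with $e\ge1$ new edges has at most $e-1$ new vertices. Indeed, each new vertex is first entered by its own new edge, and the last exit from the new vertices uses one more.

Each new vertex has at most $N$ choices. Given the memberships, edges are independent and have probability at most $d/N$. A walk with a new edge therefore contributes a factor at most $d^r/N$ to the expected number of sequences. Up to relabelling of the vertices there are at most $C_q$ patterns, so

$$\mathbb E\nu^q\le C_q(1+d^r/N)^q.$$

If $r\alpha\ge1$, Markov's inequality with large $q$ and a union bound prove (5). If $r\alpha<1$, the expected number of sequences in which every walk has a new edge is at most $C_q(d^r/N)^q$. This is below $N^{-3}$ for a large fixed $q$. When no such sequence exists, greedy selection shows that all the walks lie in a set of at most $qr$ edges, so $\nu\le C$. This proves (5).

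(a) By (5), $\|P^s\|_{\max}\le C(d^{-s}+N^{\varepsilon-1})$. Multiply by $P^{r-s}$ and use its column sums.

(b) Walks of length at least $r_0$ contribute $O(1/N)$ to $U_{ij}$. A shorter walk consists of a self-avoiding path of some length $r\in[s,r_0)$ with a closed walk inserted at each vertex. The closed walks at a vertex have total weight at most $C$, by (4). The path has weight at most $(C/d)^r$. Now apply (5).

(c) Treks of total length at least $r_0$ contribute $O(1/N)$. A trek from 1 to 1 with $m\ne0$ consists of two distinct directed walks with the same endpoints. Their union is connected and is not a tree. If it has $e$ edges, it thus has at most $e-1$ vertices besides 1. The expected number of these treks of total length $r<r_0$ is therefore at most $Cd^r/N$. Each has weight at most $Cd^{-r}$, and Markov's inequality finishes the proof. ∎

**Proof of Proposition 1.** Here $\mu d\le N^{-c}$. By (3) and Lemma A.2(a) with $s=2$, the matrix $\Gamma_1-\Phi_1\Sigma$ has entries in $[0,N^{-c}/d]$. It has bounded row and column sums. Fact B.1 with $x=1/(d\log N)$, applied to every row and column, gives $\|(\Gamma_1-\Phi_1\Sigma)_{OO}\|=o(1/d)$ w.h.p.

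In the same way, (4) and Fact B.1 give $\|(\Gamma_0-\Sigma)_{OO}\|=o(1)$ and $\|(\Phi_1)_{OO}\|\le C/d$. Hence $\Phi^O+(\Phi^O)'$ is within $o(1/d)$ of $H=(\Phi_1+\Phi_1')_{OO}$ in spectral norm.

The number of edges inside $O$ is of order $n\mu d$, which tends to infinity and is $o(n)$. The expected number that touch another such edge is $O(n\mu^2d^2)$. So w.h.p. at least $K$ of the edges are isolated, and the $K$ largest eigenvalues of $H$ exceed $c/d$.

A unit eigenvector $u$ as in the statement therefore satisfies $\|\lambda u-Hu\|=o(1/d)$ for some $\lambda\ge c/d$. The vector $Hu$ is supported on the $o(n)$ endpoints of edges inside $O$, which proves the claim. ∎

**Proof of Lemma 1.** Let $\bar\sigma^2=\mathbb E\sigma_1^2$. The law of large numbers gives

$$V'\Sigma V\to\bar\sigma^2I,\qquad \mu^{-1}V_O'V_O\to I,\qquad \mu^{-1}V_O'\Sigma_{OO}V_O\to\bar\sigma^2I \tag{6}$$

in probability. Also, $M$ has an invertible limit.

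*Path regime.* The matrix $\bar S=\phi_p^hV_OM^hV_O'\Sigma_{OO}$ has entries $O(1/N)$, and $s_K(\bar S)\ge c\mu$ by (6).

For $m\ge ph$, every term in (3) has $a\ge h$. Equality holds only for the term $\Phi_p^h\Sigma$ at $m=ph$. By Lemma A.2(a), the other terms sum entrywise to at most $C(d^{-h-1}+N^{\varepsilon-1})$. This is at most $N^{-c}d^{-h}$, because $h\alpha<1-\beta/2$. The lower bound on the nonzero entries of $S$ follows from Lemma A.1(a).

Let $\Xi=(\Phi_p^h-\bar\Phi_p^h)\Sigma$. Then $\|\Xi\|\le N^{-c}$ and $\|\Xi\|_{\max}\le Cd^{-h}$. Its absolute row and column sums are bounded, so its rows and columns have Euclidean norm at most $Cd^{-h/2}$. Fact B.2 and (2) give

$$\mathbb E_O\|\Xi_{OO}\|\le C\Big(d^{-h}\log N+\sqrt{\mu d^{-h}\log N}+\mu N^{-c}\Big)\le\mu N^{-c'}.$$

Markov's inequality completes part 1. For later use, Lemma A.1(c), the second part of Fact B.1 and (2) also give, w.h.p.,

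$$\|(S-\bar S)y_O\|_\infty+\|(S-\bar S)'y_O\|_\infty\le\mu N^{-c},\qquad y\in\mathcal Y. \tag{7}$$

Taking $y=(1)_j$ shows that $S$ has row and column sums at most $C\mu$.

*Diffuse regime.* Let $\Pi=F_1\cdots F_{r_0}$, where each $F_a$ is one of the $\Phi_l$, and put $E_a=F_a-\bar F_a$. Then

$$\Pi=E_1\cdots E_{r_0}+\sum_{a=1}^{r_0}F_1\cdots F_{a-1}\bar F_aE_{a+1}\cdots E_{r_0}.$$

The first term has norm $O(N^{-2})$. For $a<r_0$, the summand has entries $O(N^{-1-c})$. This is because $\|V\|_{\max}\le CN^{-1/2}$, $\|V'E_{a+1}\|_{\max}\le N^{-1/2-c}$, and the other $N\times N$ factors have bounded absolute row and column sums. By Lemma A.1(c), the summand with $a=r_0$ differs entrywise from $\bar\Pi$ by $O(N^{-1-c})$. Hence $\|\Pi-\bar\Pi\|_{\max}\le CN^{-1-c}$.

For $m\ge pr_0$, each term of (3) has the form $\Pi\Pi_1$, where $\Pi_1$ is a word of some length $r\ge0$. Write

$$\Pi\Pi_1-\bar\Pi\bar\Pi_1=(\Pi-\bar\Pi)\Pi_1+\bar\Pi(\Pi_1-\bar\Pi_1).$$

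By Lemma A.1(c), applied to $\Pi_1'$, the entries are at most $C(r+1)(1+\delta)^r\phi_{\Pi_1}N^{-1-c}$ in absolute value. The $\phi_{\Pi_1}$ that occur with length $r$ sum to at most $(r+1)\phi^r$. Summing over $r$ gives $\|\Gamma_m-\bar\Gamma_m\|_{\max}\le N^{-1-c}$, where $\bar\Gamma_m$ is (3) with barred factors.

Define $\bar G$ from the $\bar\Gamma_m$ as $G$ is defined from the $\Gamma_m$. Consider the $K$-dimensional VAR with coefficients $\phi_lM$ and identity innovation covariance. Let $\psi_m$ be its moving average coefficients and $\gamma_m$ its autocovariances. For $m\ge1$,

$$\bar\Gamma_m=V\Big(\psi_mV'\Sigma+\sum_{j\ge1}\psi_{m+j}(V'\Sigma V)\psi_j'V'\Big).$$

Thus $\bar G=V_O\Lambda$ has entries $O(1/N)$. By (6),

$$\Lambda\,\mathrm{diag}(V_O,\dots,V_O)=\mu\bar\sigma^2[\gamma_{m_0},\dots,\gamma_{m_0+p-1}]+o_p(\mu).$$

The bracket equals $[I,0,\dots,0]\mathbf C^{m_0}\mathbf S$, where $\mathbf C$ is the companion matrix and $\mathbf S$ is the covariance matrix of the companion state. The matrix $\mathbf C$ has a bounded inverse because $\phi_pM$ does, and the eigenvalues of $\mathbf S$ are at least $c$. Hence $s_K(\Lambda)\ge c\sqrt\mu$ and $s_K(\bar G)\ge c\mu$. ∎

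**Proof of Lemma 2.** In the path regime, Fact B.3 bounds every entrywise sampling error by $C\sqrt{\log N/T}\le C\eta d^{-h}$. Since $\eta=o(\zeta)$ and $\zeta\to0$, Lemma 1 shows that thresholding keeps exactly the support of $S$. Thus, for $b=1,2$,

$$\hat G^{(b)}=[\hat S^{(b)},0,\dots,0],\qquad |\hat S^{(b)}-S|\le C\eta S. \tag{8}$$

In the diffuse regime, Fact B.3 gives $\|\hat G^{(b)}-G\|\le C\sqrt{n/T}\le C\eta\mu$. In both regimes, Lemma 1 now yields

$$\|\hat G^{(b)}-\bar G\|\le C\eta\mu. \tag{9}$$

By Weyl's inequality, the $K$ leading singular values of $\hat G^{(1)}$ and of $\bar G\hat V$ are of order $\mu$. The rows of $\sqrt n\,\bar G\hat V/\|\hat G^{(1)}\|$ therefore have the form $L\xi_i$, and (6) shows that $L$ has singular values in $[c,C]$. The error matrix has $K$ columns, so (9) gives the mean square bound.

*Uniform bound, diffuse regime.* The covariances between the first and third time blocks are exponentially small in $T$. By Fact B.4, we may treat the blocks as conditionally independent given the system, at a cost $o(1)$ in probability. Given $\hat V$, Fact B.3 bounds every row of $(\hat G^{(2)}-G)\hat V$ by $C\sqrt{\log N/T}$. Every row of $G-\bar G$ has norm at most $C\sqrt nN^{-1-c}$. Multiplying by $C\sqrt n/\mu$ gives the claim.

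*Uniform bound, path regime.* Let $(\hat u,\hat w)$ be one of the $K$ leading singular pairs of $\hat S^{(1)}$, scaled to have norm $\sqrt n$, with singular value $\hat s\asymp\mu$. Put

$$u=\bar S\hat w/\hat s,\qquad w=\bar S'\hat u/\hat s,\qquad e=\hat u-u,\qquad f=\hat w-w.$$

The vectors $u$ and $w$ are combinations of the $y_O$, $y\in\mathcal Y$, with bounded coefficients. We have $e=(\hat S^{(1)}-\bar S)(w+f)/\hat s$, and the analogous identity holds for $f$. So (9) gives $\|e\|,\|f\|\le C\eta\sqrt n$. Using (7), (8) and $\|\bar S\|_{\max}\le C/N$, we obtain the entrywise bounds

$$|e|\le C\eta+C\mu^{-1}S|f|,\qquad |f|\le C\eta+C\mu^{-1}S'|e|.$$

Suppose $|f|\le C_q\eta+f_q$, where $f_q\ge0$ and $\|f_q\|\le C_q\eta\sqrt nN^{-cq}$. This holds for $q=0$. Write $Sf_q=\bar Sf_q+(S-\bar S)f_q$. The first term has entries $O(\eta\mu)$, and the second has norm at most $\mu N^{-c}\|f_q\|$. Since $S$ has row sums at most $C\mu$, the vector $|e|$ satisfies a bound of the same form with $q+1$ in place of $q$.

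The roles of $e$ and $f$ can be exchanged. After a bounded number of steps we obtain $\|f\|_\infty\le C\eta$. Then (7) and (8) give $\|(\hat S^{(2)}-\bar S)(w+f)\|_\infty\le C\eta\mu$, which is the claim. ∎

**Proof of Theorem 1.** Write $x_i=L\xi_i=\tilde Lc_i$, where

$$c_{ik}=\pi_{ik}\sqrt{\ell(e_k)/\ell_i},\qquad \tilde L=L\,\mathrm{diag}\big(\ell(e_k)^{-1/2}\big).$$

Since $\ell$ is linear, Jensen's inequality gives $\|c_i\|_1\le1$. Also, $\|c_i\|_1$ is bounded below, $\theta_i=c_i/\|c_i\|_1$, and $c_i=e_k$ when $\pi_i=e_k$.

Call $i$ *good* if $\|\hat x_i-x_i\|\le\zeta/4$. By Lemma 2, all but $Cn\eta^2/\zeta^2=o(\zeta^Kn)$ indices are good. Every retained point is therefore within $2\zeta$ of some $x_j$.

Partition the simplex into $O(\zeta^{1-K})$ cells, on each of which $\pi\mapsto L\pi/\sqrt{\ell(\pi)}$ varies by at most $\zeta/2$. Cells with fewer than $2\zeta^Kn$ of the $\pi_i$ contain $O(\zeta n)$ points in total. Every good point in any other cell is retained. Thus all but $o(n)$ points are good and retained.

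Each neighbourhood of $e_k$ has positive $F$-measure, so some retained point is within $o_p(1)$ of $\tilde Le_k$. The maximal determinant is consequently at least $|\det\tilde L|-o_p(1)$. The selected points are then within $2\zeta$ of points $\tilde Lc_{j_1},\dots,\tilde Lc_{j_K}$ for which

$$1-o_p(1)\le|\det(c_{j_1},\dots,c_{j_K})|\le\prod_k\|c_{j_k}\|\le\prod_k\|c_{j_k}\|_\infty^{1/2}.$$

Each $c_{j_k}$ therefore approaches one of $e_1,\dots,e_K$. The limits are distinct, because the determinant does not tend to zero. So, for some permutation matrix $R$ and uniformly in $i$,

$$\|\hat\theta_i-R\theta_i\|\le C\|\hat c_i-Rc_i\|\le o_p(1)+C\|\hat x_i-x_i\|.$$

Both parts follow from Lemma 2. ∎

**Proof of Theorem 2.** We show that the panel cannot be distinguished from one in which series 1 is independent white noise.

Put $\lambda=d^{-h}+N^{\varepsilon-1}$ and $\omega=\min\{\log N,\ (N^2/(nT))^{1/2}\}$, so that $\omega\to\infty$. In the path regime, $T\lambda^2=o(\log N)$ and $nT/N^2\le N^{-c}$. In the diffuse regime, $T\lambda^2\to0$ and $nT/N^2\to0$. In either case, for every fixed $C$,

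$$T\lambda^2\omega\mu\to0,\qquad TN^{2\varepsilon-2}\to0,\qquad \omega\frac{nT}{N^2}e^{CT\lambda^2}\to0. \tag{10}$$

Let $O'=\{2,\dots,n\}$, and let $J$ be the set of neighbours of vertex 1. A superscript $0$ refers to the system obtained by deleting the edges at vertex 1 and recomputing the degrees. In particular, $Q^0$ is $Q$ with its first row and column set to zero, and $U^0=\sum_r(Q^0)^r\le U$. Other degrees change by $O(1)$, so $P^0+(P^0)'\le Q^0$ w.h.p. For $j\ne1$, define

$$z_j=d^{-1}(U^0_{ji})_{i\in O'},\qquad g=\sum_{j\in J}z_j.$$

The $z_j$ are determined by $\mathcal F$. Splitting a walk at its last visit to vertex 1 gives $U_{1i}=U_{11}\sum_jQ_{1j}U^0_{ji}$. Hence

$$cg_i\le U_{1i}\le Cg_i,\qquad i\in O'. \tag{11}$$

*Step 1: the neighbourhood of vertex 1.* We claim that w.h.p.

$$\|g\|_\infty\le C\lambda,\qquad \|g\|_1\le\omega\mu,\qquad \max_{j\in J}\|z_j\|_1\le C\lambda, \tag{12}$$

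and that $(U^0-I)_{O'O'}$ has row sums at most $1/\log N$.

Regard $O'$ as a random subset of $\{2,\dots,N\}$. The ball of radius $h-1$ around vertex 1 has $O(d^{h-1})$ vertices. By (2), w.h.p. it misses $O'$. The first bound then follows from (11) and Lemma A.2(b). The second follows from Markov's inequality, since $|J|\le Cd$ and (4) give $\mathbb E_{O'}\|g\|_1\le C\mu$.

For $h=1$, the third bound follows from (4). For $h\ge2$, every $j\in J$ is at distance at least $h-1$ from $O'$. Thus $d\|z_j\|_1\le\sum_{i\in O'}y_i$, where

$$y_i=U_{ji}\mathbf 1\{\mathrm{dist}(j,i)\ge h-1\}\le b:=Cd^{1-h}.$$

Here we used Lemma A.2(b) and $(h-1)\alpha<1-\varepsilon$. By Fact B.1 and (2), the sum exceeds $qb$ with probability at most $(C\mu d^{h-1})^q\le N^{-2}$, for a large fixed $q$. A union bound over $j$ proves the third bound.

The claim about row sums follows from (4) and Fact B.1, with $b=C/d$ and $x=1/\log N$.

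*Step 2: only the cross-covariances matter.* Given the system, arrange the sample as series 1 followed by the series in $O'$. Its covariance matrix is

$$\begin{pmatrix}\mathbf S_1&H\\H'&\mathbf S_-\end{pmatrix}.$$

Let $v=\Gamma_0(1,1)$. Lemma A.2(c) and (10) give $\|\mathbf S_1-vI\|_F\to0$. We next show that $\|\mathbf S_--\mathbf S_-^0\|_F\to0$. For $i,i'\in O'$, put

$$\Delta_{ii'}=\sum_m|\Gamma_m(i,i')-\Gamma^0_m(i,i')|,$$

so that $\|\mathbf S_--\mathbf S_-^0\|_F^2\le T\|\Delta\|_F^2$.

Treks through vertex 1 contribute at most $CU_{i1}U_{1i'}\le Cg_ig_{i'}$ to $\Delta_{ii'}$. A trek avoiding vertex 1 changes weight only through the degrees of vertices in $J$. Its relative change is at most $C/d$ times its number of visits to $J$, and a trek of length zero does not change. With $Z=U^0_{JO'}$ and $Z_0=I_{JO'}$, this gives

$$\Delta\le Cgg'+(C/d)(Z'Z-Z_0'Z_0).$$

By (12), the row and column sums of $Z$ are at most $Cd\lambda$. Hence $\|Z_0\|\le\|Z\|\le Cd\lambda$. The entries of $Z-Z_0$ lie in $[0,C/d]$ and sum to at most $d\|g\|_1$, so $\|Z-Z_0\|_F^2\le C\|g\|_1$. Therefore

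$$\|\Delta\|_F\le C\|g\|^2+(C/d)\|Z\|\,\|Z-Z_0\|_F\le C\lambda\sqrt{\omega\mu}.$$

By (10), $T\|\Delta\|_F^2\to0$. Fact B.4 now lets us replace $(\mathbf S_1,\mathbf S_-)$ by $(vI,\mathbf S_-^0)$, at a cost $o(1)$ in total variation.

*Step 3: the variance is uninformative.* By (3) and (4), $v=a\sigma_1^2+b$, where $a$ and $b$ do not depend on $\sigma_1$ and w.h.p. $a-1,\ b\in[0,C/d]$. Translations and dilations are continuous in $L^1$. So the conditional law of $v$, given $(\pi,W,(\sigma_j)_{j\ne1})$, is within $o_p(1)$ of the law of $\sigma_1^2$ in total variation.

A maximal coupling gives a variable $\tilde v$ that has the law of $\sigma_1^2$, is independent of $(\pi,W,(\sigma_j)_{j\ne1})$, and equals $v$ w.h.p.

Let $\mathcal E$ be the event that $v=\tilde v$ and all the preceding bounds hold. Condition on $\mathcal H=(\mathcal F,\pi_1,\tilde v)$. Then $\mathbb P(\mathcal E\mid\mathcal H)\to1$ in probability. Given $\mathcal H$, the events $\{j\in J\}$ are independent, each with probability at most $2pd/N$.

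*Step 4: the second moment.* Let $\mathbb P_H$ be the centred Gaussian law with diagonal blocks $\tilde vI$ and $\mathbf S_-^0$ and off-diagonal block $H$. Let $\mathbb P_0$ be the case $H=0$. Take two conditionally independent copies $(H,g)$ and $(\tilde H,\tilde g)$, both in $\mathcal E$.

By (4) and (11), the $T\times T$ block of $H$ belonging to series $i$ has row and column sums at most $Cg_i$. In particular $\|H\|=o(1)$, and Fact B.4 gives

$$\int\frac{d\mathbb P_H\,d\mathbb P_{\tilde H}}{d\mathbb P_0}=\det\big(I_T-\tilde v^{-1}H(\mathbf S_-^0)^{-1}\tilde H'\big)^{-1}. \tag{13}$$

Expand $(\mathbf S_-^0)^{-1}$ in a Neumann series around $\Sigma_{O'O'}\otimes I_T$. Its $(i,i')$ block has absolute row sums at most $\Theta_{ii'}$, where

$$\Theta=C\sum_{r\ge0}\big(C(U^0-I)_{O'O'}\big)^r.$$

The matrix $\Theta$ is symmetric, nonnegative and determined by $\mathcal F$. By Step 1, its row sums are bounded. The matrix subtracted from $I_T$ in (13) thus has absolute row sums, and hence spectral radius, at most $Cg'\Theta\tilde g=o(1)$. So (13) is at most $\exp(CTg'\Theta\tilde g)$.

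Fix $\tilde g$ and put $y=\Theta\tilde g$. Then $\|y\|_\infty\le C\lambda$ and $\|y\|_1\le C\omega\mu$. On $\mathcal E$, the set $J$ lies in $\mathcal J=\{j:\|z_j\|_1\le C\lambda\}$, which is determined by $\mathcal F$. For $j\in\mathcal J$ we have $z_j'y\le C\lambda^2$. The column sums of $U^0$ give $\sum_jz_j'y\le C\omega\mu/d$.

Using independence and $e^x-1\le xe^x$, we obtain

$$\mathbb E\big[\mathbf 1_{\mathcal E}e^{CTg'y}\mid\mathcal H\big]\le\exp\Big(\frac{2pd}N\sum_{j\in\mathcal J}\big(e^{CTz_j'y}-1\big)\Big)\le\exp\Big(C\omega\frac{nT}{N^2}e^{CT\lambda^2}\Big).$$

By (10), this tends to one. The chi-square divergence of the mixture $\mathbb E[\mathbb P_H\mid\mathcal H,\mathcal E]$ from $\mathbb P_0$ is therefore at most

$$\frac{1+o(1)}{\mathbb P(\mathcal E\mid\mathcal H)^2}-1=o_p(1).$$

The law $\mathbb P_0$ depends only on $(\mathcal F,\tilde v)$, which is independent of $\pi_1$. Together with Steps 2 and 3, this proves the total variation statement.

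*Step 5: the loss.* Let $\bar\theta=\mathbb E\theta_1$. For a permutation matrix $R$, put

$$a_i=\langle\hat\theta_i-R\bar\theta,\ R(\theta_i-\bar\theta)\rangle.$$

By exchangeability, the total variation statement holds with the same bound for every observed series. For $i\ne i'$, both $\hat\theta_i$ and $a_{i'}$ are bounded functions of $(X,\pi_{i'})$. Hence $\mathbb E\,a_ia_{i'}=o(1)$ uniformly, and $n^{-1}\sum_ia_i\to0$ in $L^2$. Finally,

$$\|\hat\theta_i-R\theta_i\|^2\ge\|\theta_i-\bar\theta\|^2-2a_i.$$

Averaging over $i$ and minimizing over the $K!$ choices of $R$ completes the proof. ∎

## Appendix B. Supplementary Material

In Facts B.1 and B.2, $O$ is a uniformly random subset of $\{1,\dots,N\}$ of size $n=\mu N$.

**Fact B.1.** The Chernoff and Bernstein bounds remain valid for sampling without replacement (Hoeffding, 1963, Theorem 4). In particular, suppose $|y_j|\le b$ and $\sum_j|y_j|\le C$. If $y\ge0$, then

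$$\mathbb P\Big(\sum_{j\in O}y_j\ge x\Big)\le(eC\mu/x)^{x/b}.$$

For arbitrary signs, with probability at least $1-N^{-3}$,

$$\Big|\sum_{j\in O}y_j-\mu\sum_jy_j\Big|\le C'\big(\sqrt{\mu b\log N}+b\log N\big).$$

**Fact B.2.** If all rows and columns of an $N\times N$ matrix $\Xi$ have Euclidean norm at most $\kappa$, then

$$\mathbb E\|\Xi_{OO}\|\le C\big(\|\Xi\|_{\max}\log N+\kappa\sqrt{\mu\log N}+\mu\|\Xi\|\big).$$

Tropp (2008, Theorem 1.1) proves this for Hermitian matrices and independent sampling of indices. For general $\Xi$, apply his theorem to the Hermitian and skew-Hermitian parts. To pass to a fixed size, sample at rate $2\mu$. With probability bounded away from zero, that sample contains a uniform subset of size $n$, and restriction does not increase the norm.

**Fact B.3.** Since $\sum_l\|\Phi_l\|\le\phi<1$, the spectral density of $Y$ has eigenvalues in $[c,C]$. The same is then true of the covariance matrix of any finite collection of the $Y_{i,t}$. For unit vectors $a$ and $b$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives, conditionally on the system,

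$$\mathbb P\big(|a'(\hat\Gamma_m-(\Gamma_m)_{OO})b|>x\big)\le2e^{-cT\min(x,x^2)}.$$

For $T\gg\log N$, a union bound gives entrywise error at most $C\sqrt{\log N/T}$ w.h.p. For $T\ge n$, a net argument gives spectral error at most $C\sqrt{n/T}$ w.h.p.

**Fact B.4.** Let $f_a$ be the density of $\mathcal N(0,\mathbf S_a)$, where $\mathbf S_0$ has eigenvalues in $[c,C]$. Write $\mathbf S_a=\mathbf S_0+E_a$ for $a=1,2$, and suppose that the $\|E_a\|$ are sufficiently small. The Gaussian Kullback–Leibler formula and Pinsker's inequality give $\int|f_1-f_0|\le C\|E_1\|_F$. Gaussian integration gives

$$\int\frac{f_1f_2}{f_0}=\det\big(I-\mathbf S_0^{-1}E_1\mathbf S_0^{-1}E_2\big)^{-1/2}.$$

When $\mathbf S_0$ has two diagonal blocks and the $E_a$ have only off-diagonal blocks, the matrix inside the determinant is block diagonal. Its two blocks have equal determinants, which yields (13).
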